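# The price of dependence robustness in capture-recapture surveys with many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on pairwise odds ratios partially identify the size of a hidden population while leaving higher-order dependence among the $k$ capture samples unrestricted. We ask what this freedom costs in precision when $k$ is large. In the Poisson model, we derive the exact asymptotic power envelope of confidence sets that are valid under the pairwise bounds alone. The formula holds at tables in which a vanishing fraction of the population is captured, every expected overlap is large compared with $\log k$, and dependence up to fourth order is bounded. It differs from the Gaussian envelope, because a few individuals who might have appeared in many samples can shift all the overlaps at once. Suppose the $\omega$ restrictions agree on an endpoint of the identification set, and the restricted pairs yield $R$ expected recaptures. At an upper endpoint nothing is lost. At a lower endpoint the formula reduces to the Gaussian one if and only if $R\ge\kappa^2\omega^2$, where $\kappa^2\approx4.25$ at the 5% level. We give closed-form confidence limits with the corresponding correction. We also prove a finite-sample ceiling. For pairwise independent samples of mean size at most $n$, and bounds that allow independence, every valid 95% set reaches down, with probability at least one half, to about the larger of $n^2/2.3$ and the expected number observed.

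**Statement of Significance.** Under classical capture-recapture assumptions, many small samples are at least as informative as two large samples of the same total size. This paper shows that this can fail badly when only pairwise dependence is restricted, even if the samples are in fact independent. For sparse surveys it locates the point at which the loss begins and determines its size.

## 1. Introduction

A capture-recapture (CRC) survey estimates the size of a population from the overlaps among several samples. The number of individuals missed by every sample is unobserved, so some assumption about dependence is unavoidable (Aleshin-Guendel et al. 2021). The classical theory assumes mutual independence. When capture probabilities are small, precision is then governed by the total number of recaptures, however they are spread over the samples (Schnabel 1938; Darroch 1958).

Sun et al. (2020) proposed to assume only that selected pairwise odds ratios lie in given intervals. They derived the identification set and a bootstrap confidence interval, proved valid for fixed $k$ as the number of replicate tables grows. They also pointed out that the method scales well with $k$. This matters in applications such as human trafficking, where there may be many lists with little overlap (Chan et al. 2021). It raises a question that does not seem to have been asked: how much of the information in many samples can be used, if coverage must rest on pairwise restrictions alone?

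Existing optimality results do not settle this. Das et al. (2021) and Dulce Rubio and Kennedy (2024) obtain efficiency bounds under an identifying constraint on a fixed set of lists. For a fixed number of moment inequalities, the benchmark is a Gaussian testing problem (Romano et al. 2014). For a growing number, Chernozhukov et al. (2019) and Bai et al. (2022) justify tests based on the largest studentized moment, and Koning and Bekker (2019) gain power by pooling moments. We find that, in CRC, pooling runs into a limit that the Gaussian problem does not reveal.

In this paper, we determine that limit. For sparse tables with large overlaps and bounded low-order dependence, Theorem 1 gives the power envelope for any pattern of bounded pairwise restrictions, with $k$ allowed to grow. When the restrictions agree on an endpoint, Theorem 2 gives a sharp threshold and Theorem 3 gives explicit confidence limits. Theorem 4 treats small, pairwise independent samples. There the lower endpoint can be impossible to certify even though the number of recaptures tends to infinity.

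The mechanism, a small mass placed where no observation has fallen, goes back to Bahadur and Savage (1956). It underlies the "rule of three" (Hanley and Lippman-Hand 1983) and the extra event that Fay and Feuer (1997) add to a weighted Poisson sum. Atoms at the all-ones history are also familiar from probability bounds based on two moments (Boros and Prékopa 1989). For a bounded mean at a fixed nondegenerate distribution, guarding against unseen mass is asymptotically free (Romano and Wolf 2000; Ming et al. 2026). Our contribution is the exact trade-off between unseen mass and sampling noise in the pairwise CRC model. Here the fragile side is the *lower* limit. Under unrestricted heterogeneity it is the upper limit (Mao and Lindsay 2007).

## 2. Motivating example

Take 20 independent samples of mean size 100 from a population of 100,000. Each of the 190 pairs has expected overlap 0.1, so 19 recaptures are expected. Suppose the analyst assumes, correctly, that every pairwise odds ratio equals 1.

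Now add a Poisson number of individuals, with mean 2.3, who appear in all 20 samples. Mean sample sizes become 102.3 and mean overlaps become 2.4. After the unobserved cell is reduced, these samples are exactly pairwise independent in a population of $102.3^2/2.4\approx4{,}360$.

With probability $e^{-2.3}>0.1$, none of the added individuals appears, and the data then have their original distribution. A valid 95% confidence set must therefore contain the smaller size at least half the time when the truth is 100,000. By comparison, two samples of 1,000 give ten expected recaptures, and the usual Poisson bound gives a lower limit near 59,000.

## 3. Setting

A *table* is a function $m:\{0,1\}^k\to[0,\infty)$, with $k\ge2$. Its total $M$ is the population size. We observe one realization of independent counts $N(s)\sim\text{Poisson}(m(s))$ for the capture histories $s\ne0$. For $f$ with $f(0)=0$, write $mf=\sum_s m(s)f(s)$ and $Nf=\sum_s N(s)f(s)$.

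For a set $A$ of samples, let $m_A$ be the total mass of histories that include all of $A$. Thus $m_r$ is a mean sample size and $m_{rt}$ is a mean overlap. Define $N_r$ and $N_{rt}$ in the same way.

The analyst bounds the odds ratio of $\omega\ge1$ distinct pairs $(r_j,t_j)$ by $[\eta_j,\xi_j]$, where $0\le\eta_j\le\xi_j\le\infty$. We write $(r,t)$ for $(r_j,t_j)$ when $j$ is clear, and put $\mu_j=m_{rt}$. Define
$$H_j(\theta;m)=m_rm_t+(\theta-1)(m_r-m_{rt})(m_t-m_{rt}).$$
After denominators are cleared, the restrictions read
$$H_j(\eta_j;m)\le M\mu_j\le H_j(\xi_j;m),\qquad j=1,\dots,\omega, \tag{1}$$
with $H_j(\infty;m)=\infty$. Let $\Theta(L)$ be the set of all tables with total $L$ that satisfy the restrictions.

Put $L_j=H_j(\eta_j;m)/\mu_j$ and $U_j=H_j(\xi_j;m)/\mu_j$. The identification set is $[\max_jL_j,\min_jU_j]$ (Sun et al. 2020), truncated below at the expected number observed, $M_{\rm obs}=M-m(0)$.

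**Definition 1 (Power envelope).** Fix $\alpha\in(0,1/2)$. A possibly randomized confidence set $CI$ is *honest* if $P_{m'}(L\in CI)\ge1-\alpha$ for every $L$ and every $m'\in\Theta(L)$. The power envelope at $m$ is
$$\pi(L)=\sup_{CI\text{ honest}}P_m(L\notin CI).$$
Equivalently, $\pi(L)$ is the largest power at $m$ of a level-$\alpha$ test of $\Theta(L)$.

## 4. Methods

### 4.1 The power envelope

We consider sequences of problems in which $k$, the restrictions and $m$ may all change, and we suppress the index. Fix $K\ge1$. Put $p_r=m_r/M$ and $\lambda=\sum_rp_r$.

**Assumption 1 (Bounded restrictions).** Every $\eta_j$, and every finite $\xi_j$, is at most $K$.

**Assumption 2 (Sparse capture, large overlaps).** $\lambda\to0$ and $\min_rm_r^2/(M\log k)\to\infty$.

**Assumption 3 (Bounded dependence).** $m_{rt}\ge Mp_rp_t/K$ for $r\ne t$, and $m_A\le KM\prod_{r\in A}p_r$ for $2\le|A|\le4$.

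Assumptions 2 and 3 concern only the table at which power is evaluated. Coverage is required over all of $\Theta(L)$. Mutually independent samples satisfy Assumption 3.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define
$$z=\Phi^{-1}(1-\alpha),\qquad \ell=\log(1/\alpha),\qquad \kappa=\varphi(z)/\alpha,$$
$$G(c)=\Phi^{-1}(\alpha e^c)\quad(0\le c<\ell),\qquad \psi(b)=\max_{0\le c<\ell}\{bc-G(c)\}\quad(b\ge0).$$

The function $G$ inverts the increasing, strictly concave function $\log(\Phi(x)/\alpha)$. It is therefore increasing and strictly convex, with $G'(c)=\Phi(x)/\varphi(x)$ at $x=G(c)$. In particular, $G(0)=-z$ and $G'(0)=1/\kappa$. The maximum defining $\psi$ is attained at a unique point $c_b$, and
$$\psi(b)=z\iff c_b=0\iff b\le1/\kappa,\qquad\qquad \psi(b)\le z+b\ell. \tag{2}$$

For a candidate size $L$, let
$$I_j=\big[\mu_j(L_j/L-1),\ \mu_j(U_j/L-1)\big].$$
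To first order, these are the changes in the $j$th overlap that would make $L$ admissible.

A *hidden component* is a nonnegative function $\nu$ on the nonzero histories with total mass $|\nu|<\ell$. Write $\nu_{(j)}=\nu_{r_jt_j}$ for its contribution to the $j$th overlap, and define
$$D(\nu)=\Big(\sum_j\frac{\operatorname{dist}(\nu_{(j)},I_j)^2}{\mu_j}\Big)^{1/2},\qquad \Delta(L)=\inf_\nu\{G(|\nu|)+D(\nu)\}. \tag{3}$$

**Theorem 1 (Power envelope).** Under Assumptions 1–3,
$$\sup_{M/K\le L\le KM}\big|\pi(L)-\Phi(\Delta(L))\big|\to0.$$

The choice $\nu=0$ gives the Gaussian envelope $\Phi(D(0)-z)$. In general, a discrepancy between $m$ and $L$ is explained partly by a hidden component, which is invisible with probability $e^{-|\nu|}$, and partly by ordinary noise.

**Corollary 1 (Two explicit cases).**

(a) If $\sum_j1/\mu_j\le\kappa^{-2}$, then $\Delta(L)=D(0)-z$.

(b) If every $\xi_j=\infty$, then
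$$\Delta(L)=\min_{0\le c<\ell}\Big\{G(c)+\Big(\sum_j\frac{[\mu_j(L_j/L-1)-c]_+^2}{\mu_j}\Big)^{1/2}\Big\}.$$

Part (a) explains why the effect does not appear in asymptotics with $k$ fixed.

### 4.2 A sharp threshold

Now suppose that the restrictions agree on an endpoint. For example, if the samples are independent and the analyst assumes positive dependence ($\eta_j=1$), then every $L_j$ equals $M$. Put
$$R=\sum_j\mu_j,\qquad b=\omega/\sqrt R.$$

**Theorem 2 (Threshold).** Suppose every $\mu_j>0$, and let $y>0$.

(a) If every $U_j$ equals $U_0<\infty$, $y<\sqrt R$ and $L=U_0/(1-y/\sqrt R)$, then $\Delta(L)=y-z$.

(b) If every $L_j$ equals $L_0$ and $L=L_0/(1+y/\sqrt R)$, then $y-\psi(b)\le\Delta(L)\le y-z$, and
$$\Delta(L)=y-z\iff R\ge\kappa^2\omega^2.$$

(c) If, in (b), every $\mu_j$ equals $\mu$, then
$$\Delta(L)=\min_{0\le c<\ell}\{G(c)+(y-bc)_+\}.$$
This equals $y-\psi(b)$ whenever $y\ge bc_b$.

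In case (c), the loss of power does not vanish if $y$ is fixed and $b$ converges to a value above $1/\kappa$. Such sequences are compatible with Assumptions 1–3. Take equal independent samples with all pairs restricted, $k\to\infty$, $\mu\asymp k^2$ and $M/k^4\to\infty$.

Part (c) also shows that information saturates. At $L=L_0/(1+u/\mu)$ with $0<u<\ell$, we have $\Phi(\Delta(L))\le\alpha e^u$ for every $\omega$, with equality in the limit $b\to\infty$. The relative margin of a lower limit therefore cannot fall below order $1/\mu$. The margin of the upper limit continues to shrink as $(\omega\mu)^{-1/2}$.

### 4.3 Pooled confidence limits

The test used to prove Theorem 1 depends on $m$. The following limits use only the data.

Let $T(s)=\sum_js_{r_j}s_{t_j}$ and $\hat R=NT$. Let $\hat H_j(\theta)=H_j(\theta;N)-N_{rt}$, the unbiased estimate that appears in the moment functions of Sun et al. (2020). Define the diagnostic
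$$\hat\varepsilon=\max\Big\{\frac{\log k}{\min_{r\ne t}N_{rt}},\ \ \Big(\sum_rN_r\Big)\max_{r\ne t}\frac{N_{rt}}{N_rN_t},\ \ \frac{N[T(T-1)]}{\hat R}\Big\},$$
with $\hat\varepsilon=\infty$ if some overlap is empty.

**Definition 2 (Pooled limits).** Choose a tolerance $\varepsilon>0$. If $\hat\varepsilon\le\varepsilon$, set
$$\hat L=\frac{\sum_j\hat H_j(\eta_j)}{\hat R+\sqrt{\hat R}\,\psi(\omega/\sqrt{\hat R})},\qquad \hat U=\frac{\sum_j\hat H_j(\xi_j)}{(\hat R-z\sqrt{\hat R})_+}.$$
Otherwise set $\hat L=0$ and $\hat U=\infty$.

These are Schnabel-type normal limits, with $z$ replaced by $\psi(\omega/\sqrt{\hat R})$ in the lower limit.

**Theorem 3 (Validity and power).** Suppose every $\eta_j\in[1/K,K]$. For statements about $\hat U$, suppose also that every $\xi_j\le K$.

(a) There is a function $\delta(\varepsilon)$, depending only on $K$ and $\alpha$ and tending to 0 as $\varepsilon\to0$, such that for every $k$, $M$ and $m\in\Theta(M)$,
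$$P_m(\hat L>M)\le\alpha+\delta(\varepsilon),\qquad P_m(\hat U<M)\le\alpha+\delta(\varepsilon).$$

(b) Fix $\varepsilon$ and let Assumptions 2 and 3 hold. In the setting of Theorem 2(a), $P_m(\hat U<L)=\Phi(y-z)+o(1)$. In the setting of Theorem 2(b), $P_m(\hat L>L)=\Phi(y-\psi(b))+o(1)$. Both statements are uniform in $y$.

In these settings $\hat U$ attains the envelope. So does $\hat L$, for any sample sizes when $R\ge\kappa^2\omega^2$, and for equal overlaps when $y\ge bc_b$.

### 4.4 Small samples

The last result does not require large overlaps.

**Theorem 4 (A ceiling on lower limits).**

(a) Suppose $\eta_j\le1\le\xi_j$ for all $j$. Let the samples be pairwise independent under $m$, with $n=\max_rm_r>0$. For every honest $CI$ and every $0<c<\ell$,
$$P_m\Big(\inf CI\le\max\Big\{\frac{(n+c)^2}{n^2/M+c},\ M_{\rm obs}+c\Big\}\Big)\ge1-\alpha e^c.$$

(b) Suppose every pair is restricted to $[1,\xi]$, with $\xi<\infty$ fixed. Let the samples be mutually independent with common mean size $n$, and let $k\to\infty$, $kn/M\to0$ and $n^2/M\to\rho\in(0,\infty)$. There are honest intervals whose endpoints, divided by $M$, converge in probability to
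$$\frac{\rho}{\rho+\log(1/\alpha)}\qquad\text{and}\qquad\xi.$$
For no honest sets does $\inf CI/M$ converge in probability to a larger constant.

In (b), the identification set divided by $M$ tends to $[1,\xi]$, and the expected number of recaptures tends to infinity. The gap at the lower end nevertheless persists.

## 5. Numerical illustration

Tables 1 and 2 evaluate the formulas at $\alpha=0.05$, where $\kappa^2=4.255$. At $\alpha=0.025$ the constant is $5.465$.

**Table 1.** Critical value for the pooled lower limit, and the least favorable hidden mass.

| $b=\omega/\sqrt R$ | $\le0.48$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| $\psi(b)$ | 1.64 | 2.33 | 4.75 | 13.17 | 27.80 |
| $c_b$ | 0 | 2.03 | 2.64 | 2.89 | 2.95 |

**Table 2.** Expected recaptures needed to reach the threshold when all pairs are restricted.

| $k$ | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| $\lceil\kappa^2\omega^2\rceil$ | 39 | 154 | 426 | 958 | 3,336 | 8,616 |

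The three Brussels samples analyzed by Sun et al. (2020) have overlaps 51, 56 and 40. Their total of 147 is well above the threshold for $k=3$. Those samples are not sparse, so the comparison is only indicative.

## 6. Discussion

Pairwise restrictions control the mean of every overlap, but they say little about how many individuals produce those overlaps. An honest lower limit must allow for the possibility that very few individuals do. This allowance is negligible for a few large samples and can dominate sampling error for many small ones.

This bears on survey design. Suppose that $n_{\rm tot}$ captures are divided equally among many independent samples, with all pairs restricted. Then $R\approx n_{\rm tot}^2/(2M)$ and $\omega\approx k^2/2$. At the 5% level, the loss begins near $k=0.83\,(n_{\rm tot}^2/M)^{1/4}$.

The results have limitations. The exact envelope is proved only for sparse capture. When the restrictions give different endpoints, we attain it with a test tailored to the alternative, and we do not claim that one procedure attains it everywhere. The pooled limits are uninformative when their diagnostic fails, and we have neither quantified $\delta(\varepsilon)$ nor studied them by simulation.

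## Appendix: Proofs

Throughout, $C$ denotes a constant depending only on $K$ and $\alpha$. We write $e_r$ for the history consisting of sample $r$ alone, and $|s|=\sum_rs_r$. The variable $Z_0$ is standard normal and independent of the data. For $a,d\in\mathbb R^\omega$, put
$$Q_a(s)=\sum_ja_js_{r_j}s_{t_j},\qquad \|a\|^2=\sum_ja_j^2\mu_j,\qquad \|d\|_*^2=\sum_jd_j^2/\mu_j.$$
Let $A$ be the symmetric $k\times k$ matrix with $A_{r_jt_j}=|a_j|$ and zeros elsewhere.

### A.1 Four lemmas

The first lemma gives the dual of (3), which supplies the optimal weights.

**Lemma 1.** Let $S(a)=\sum_j\inf_{x\in I_j}a_jx$ and $b(a)=\max_sQ_a(s)$. Let $\mathcal A$ be the set of $a$ with $\|a\|\le1$ and with $a_j\ge0$ whenever $\xi_j=\infty$. Then
$$\Delta(L)=\max_{a\in\mathcal A}\{S(a)-\psi(b(a))\}.$$

*Proof.* $D(\nu)$ is the $\|\cdot\|_*$-distance from $(\nu_{(j)})_j$ to the box $\prod_jI_j$. Hence
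$$D(\nu)=\max_{a\in\mathcal A}\{S(a)-\nu Q_a\}. \tag{4}$$
The function $G(|\nu|)+S(a)-\nu Q_a$ is continuous, convex in $\nu$ and concave in $a$. Both domains are convex and $\mathcal A$ is compact, so the infimum and maximum can be interchanged (Sion 1958). Among components of mass $c$, the largest value of $\nu Q_a$ is $c\,b(a)$. Minimizing over $c$ gives the claim. ∎

The second lemma describes the tables at which power is evaluated.

**Lemma 2.** Under Assumption 3, if $\lambda\le1$, then
$$m(e_r)\ge(1-K\lambda)m_r,\qquad m(e_r+e_t)\ge(1-K^2\lambda)m_{rt},\qquad \sum_{|s|\ge3}m(s)Q_a(s)^2\le C\lambda\|a\|^2. \tag{5}$$
If Assumption 2 also holds, then $\min_{r\ne t}m_{rt}/\log k\to\infty$ and $\sum_r1/m_r\to0$. Moreover, for any sequence with $\|a\|\le1$,
$$\max_{s:N(s)>0}|Q_a(s)|\to_P0,\qquad NQ_a^2-\|a\|^2\to_P0,$$
$$NQ_a-mQ_a+\sqrt{1-\|a\|^2}\,Z_0\Rightarrow\mathcal N(0,1).$$

*Proof.* The first two bounds follow from $\sum_{t\ne r}m_{rt}\le K\lambda m_r$ and $\sum_{u\ne r,t}m_{rtu}\le K^2\lambda m_{rt}$.

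For the third, expand $Q_a^2$ over pairs of restrictions. The diagonal terms contribute at most $K^2\lambda\|a\|^2$ on $|s|\ge3$. By Cauchy–Schwarz, terms that share one sample contribute at most
$$KM\sum_rp_r\Big(\sum_tA_{rt}p_t\Big)^2\le2K^2\lambda\|a\|^2.$$
Disjoint terms contribute at most $KM(\sum_j|a_j|p_rp_t)^2\le K^2\lambda^2\|a\|^2$.

Next, $m_{rt}\ge\min_um_u^2/(KM)$ and $\sum_r1/m_r\le\lambda M/\min_rm_r^2$, which gives the two deterministic limits.

By (5), histories with $|s|\ge3$ contribute $o_P(1)$ to the maximum, to $NQ_a^2$ and to the centered sum. The rest of $NQ_a$ is $\sum_ja_jN(e_r+e_t)$. This is a weighted sum of independent Poisson variables with variance $\|a\|^2+o(1)$, and $\max_j|a_j|\le(\min_j\mu_j)^{-1/2}\to0$. Characteristic functions give the normal limit. Finally, $\sum_ja_j^2N(e_r+e_t)$ has mean $\|a\|^2+o(1)$ and variance at most $\max_ja_j^2\to0$. ∎

The third lemma controls the quadratic terms in (1) using pairwise moments only.

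**Lemma 3.** Let $m$ be any table with $m_r\le u_r$ and $m_{rt}\le\gamma u_ru_t$ for all $r\ne t$. Suppose that $\bar u=\sum_ru_r\ge1$ and $\gamma\bar u\le1$. For $\theta_j\in[0,K]$, the statistic $\sum_ja_j\hat H_j(\theta_j)$ has mean $\sum_ja_jH_j(\theta_j;m)$ and variance at most $C\bar u\sum_ja_j^2u_ru_t$.

*Proof.* $\hat H_j(\theta)$ is the sum, over ordered pairs of distinct observed individuals with histories $s$ and $s'$, of
$$s_rs'_t\{1+(\theta-1)(1-s_t)(1-s'_r)\}.$$
The statistic is therefore a Poisson U-statistic with a symmetric kernel $w$ satisfying $|w(s,s')|\le Ks^\top As'$. Such a statistic has mean $\sum_{s,s'}m(s)m(s')w(s,s')$ and variance
$$4\sum_sm(s)\Big(\sum_{s'}m(s')w(s,s')\Big)^2+2\sum_{s,s'}m(s)m(s')w(s,s')^2$$
(Reitzner and Schulte 2013).

Put $\Lambda=\operatorname{diag}(u)$ and $\Gamma=\Lambda+\gamma uu^\top$. Entrywise, $\sum_sm(s)ss^\top\le\Gamma$. In the positive semidefinite order, $\Gamma\preceq2\Lambda$ by Cauchy–Schwarz. The variance is thus at most
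$$4K^2(Au)^\top\Gamma(Au)+2K^2\operatorname{tr}(A\Gamma A\Gamma)\le8K^2(\bar u+1)\sum_{r,t}A_{rt}^2u_ru_t.\qquad∎$$

The fourth lemma is the source of the critical value $\psi$. It makes no assumption on the table.

**Lemma 4.** Consider any sequence of tables $m$, functions $Q$ with $Q(0)=0$, numbers $v\in[0,1]$, and positive numbers $\tau\to0$. Put $b=\max_sQ(s)$ and $W=NQ-mQ+\sqrt{1-v}\,Z_0$. Let
$$E=\{|Q(s)|\le\tau^2\text{ whenever }N(s)>0,\ \text{ and }\ |NQ^2-v|\le\tau\}.$$
Then $\limsup P_m(E,\ W\le-\psi(b)+\tau)\le\alpha$.

*Proof.* Let $Q_0=Q\,1\{|Q|\le\tau^2\}$ and $v_0=mQ_0^2$. Let $c$ be the mass of the cells where $|Q|>\tau^2$. By passing to subsequences, it suffices to treat two cases.

Suppose first that $|v_0-v|\ge2\tau$. On $E$ we have $NQ^2=NQ_0^2$, and $NQ_0^2$ has mean $v_0$ and variance at most $\tau^4v_0$. Since $v_0\le1+|v_0-v|$,
$$P(E)\le\frac{4\tau^4v_0}{(v_0-v)^2}\le\tau^2+2\tau^3\to0.$$

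Suppose next that $|v_0-v|<2\tau$. The log characteristic function of $W_0=NQ_0-mQ_0+\sqrt{1-v}\,Z_0$ at $x$ is
$$-x^2(1+v_0-v)/2+O(|x|^3\tau^2).$$
Its distribution function therefore converges uniformly to $\Phi$.

On $E$, the cells with $|Q|>\tau^2$ are empty. That event has probability $e^{-c}$, is independent of $W_0$, and implies $W\ge W_0-bc$. The probability in question is thus at most
$$e^{-c}\,\Phi(bc-\psi(b))+o(1).$$
If $c\ge\ell$, the first term is at most $\alpha$. If $c<\ell$, it is at most $e^{-c}\Phi(G(c))=\alpha$. ∎

### A.2 Theorem 1

It suffices to treat an arbitrary sequence $L\in[M/K,KM]$. We first construct a test, and then a least favorable table.

*The test.* Let $a$ attain the maximum in Lemma 1. Set $\theta_j=\eta_j$ if $a_j\ge0$, and $\theta_j=\xi_j$ otherwise. Define
$$B(m')=L^{-1}\sum_ja_jH_j(\theta_j;m'),\qquad \hat B=L^{-1}\sum_ja_j\hat H_j(\theta_j).$$
By (1), $m'Q_a\ge B(m')$ for every $m'\in\Theta(L)$. At the true table, $B(m)-mQ_a=S(a)$.

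Let $E$ be the event of Lemma 4 with $Q=Q_a$ and $v=\|a\|^2$. By Lemma 2, we can let $\tau\to0$ so slowly that $P_m(E)\to1$ and $\lambda/\tau^2\to0$. Let $F$ be the event that $N_r\le2m_r$ and $N_{rt}\le2m_{rt}$ for all $r\ne t$. Since $\min m_{rt}/\log k\to\infty$, Chernoff's bound and a union bound give $P_m(F)\to1$.

Reject $L$ when $E$ and $F$ occur and
$$NQ_a-\hat B+\sqrt{1-\|a\|^2}\,Z_0\le-\psi(b(a)).$$

*Its size.* Take any sequence $m'\in\Theta(L)$. If some $m'_r>4m_r$ or some $m'_{rt}>4m_{rt}$, Chebyshev's inequality gives $P_{m'}(F)\le1/\min m_{rt}\to0$.

Otherwise, Lemma 3 applies with $u_r=4m_r$ and $\gamma=K/M$. It gives
$$\operatorname{Var}_{m'}\hat B\le CL^{-2}\lambda M\sum_ja_j^2m_rm_t\le C\lambda.$$
Hence $|\hat B-B(m')|\le\tau$ with probability tending to one. On that event, rejection implies $E$ and $W\le-\psi(b(a))+\tau$, where $W$ is centered at $m'Q_a$. By Lemma 4, the size is at most $\alpha+o(1)$.

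*Its power.* The same variance bound holds at $m$. By Lemma 2, the power is
$$\Phi\big(S(a)-\psi(b(a))\big)+o(1)=\Phi(\Delta(L))+o(1).$$
Multiplying the test function by a factor $1-o(1)$ makes its size at most $\alpha$. Therefore $\pi(L)\ge\Phi(\Delta(L))-o(1)$.

*The least favorable table.* For the reverse inequality we may pass to subsequences, and there is nothing to prove if $\Delta(L)\to\infty$. Choose $\nu$ within $o(1)$ of the infimum in (3). We may assume that $|\nu|\to c_0<\ell$ and $D(\nu)\to D_0<\infty$.

Let $x_j$ be the point of $I_j$ nearest to $\nu_{(j)}$. Then $|x_j|\le\ell+D(\nu)\sqrt{\mu_j}=o(\mu_j)$, uniformly in $j$. Because $x_j\in I_j$, there is a finite $\theta_j\in[\eta_j,\xi_j]$ with
$$L(\mu_j+x_j)=H_j(\theta_j;m).$$
The left side is at most $Cm_rm_t$, and $(m_r-\mu_j)(m_t-\mu_j)\sim m_rm_t$. Hence $\theta_j\le C$ eventually.

We next correct for the nonlinearity of $H_j$. A table $m'$ with the same sample sizes and with overlap $\mu_j+x$ satisfies $Lm'_{rt}=H_j(\theta_j;m')$ exactly when
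$$x=x_j-(\theta_j-1)\,x\,(m_r+m_t-2\mu_j-x)/L.$$
For $|x|\le2|x_j|$, the last term is at most $C(p_r+p_t)|x_j|$ in absolute value. The right side therefore maps $[-2|x_j|,2|x_j|]$ into itself eventually. It has a fixed point $x'_j$, and $|x'_j-x_j|\le C(p_r+p_t)|x_j|$. By Lemma 2,
$$\sum_j\frac{(p_r+p_t)^2}{\mu_j}\le2K\lambda\sum_t\frac1{m_t}\to0.$$
Since $|x_j|\le\ell+|x_j-\nu_{(j)}|$, it follows that $\|x'-x\|_*\le C\lambda D(\nu)+o(1)\to0$. Put $d_j=x'_j-\nu_{(j)}$. Then $\|d\|_*\to D_0$.

Define a signed perturbation $h$ by
$$h(e_{r_j}+e_{t_j})=d_j,\qquad h(e_r)=-\nu_r-\sum_{j\ni r}d_j,$$
and $h=0$ elsewhere. Here $j\ni r$ ranges over the restrictions that involve sample $r$. By Cauchy–Schwarz and $\sum_{j\ni r}\mu_j\le K\lambda m_r$,
$$\sum_r\frac{h(e_r)^2}{m_r}\le2\ell^2\sum_r\frac1{m_r}+4K\lambda\|d\|_*^2\to0.$$
With (5), this gives $\sum_sh(s)^2/m(s)\to D_0^2$, where the sum is over the perturbed cells. Their means tend to infinity uniformly, so $\max|h/m|\to0$. In particular, $m+h\ge0$ eventually.

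Set $m'=m+h+\nu$ on the nonzero histories. Its sample sizes are $m_r$, and its restricted overlaps are $\mu_j+x'_j$. Its observed mass is at most $\sum_rm_r=\lambda M<L$, so we can choose $m'(0)>0$ to make its total $L$. Since $H_j$ is nondecreasing in $\theta$, we have $m'\in\Theta(L)$.

*The bound on power.* Data from $m'$ are the sum of data from $m+h$ and independent data from $\nu$. The latter are zero with probability $e^{-|\nu|}$. Every level-$\alpha$ test $\phi$ of $\Theta(L)$ therefore satisfies
$$\mathbb E_{m+h}\phi\le\alpha e^{|\nu|}\to\Phi(G(c_0)).$$
The log likelihood ratio of $m+h$ to $m$ is $\sum_s\{N(s)\log(1+h(s)/m(s))-h(s)\}$. By the properties of $h$, it converges to $\mathcal N(-D_0^2/2,D_0^2)$ under $m$ and to $\mathcal N(D_0^2/2,D_0^2)$ under $m+h$. The Neyman–Pearson lemma gives
$$\limsup\mathbb E_m\phi\le\Phi(G(c_0)+D_0)=\lim\Phi(\Delta(L)).$$
If $D_0=0$, the same bound holds because the total variation distance tends to zero. ∎

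### A.3 Corollary 1 and Theorem 2

These are direct evaluations of (3). Let $\nu^c$ be the component that puts mass $c$ on the history $(1,\dots,1)$.

*Proof of Corollary 1.* Every component has $0\le\nu_{(j)}\le|\nu|$. Hence $D(\nu)\ge D(0)-|\nu|(\sum_j1/\mu_j)^{1/2}$. By convexity, $G(c)\ge-z+c/\kappa$. Together these prove (a).

In (b), $D$ is nonincreasing in each $\nu_{(j)}$, so $\nu^c$ is optimal among components of mass $c$. ∎

*Proof of Theorem 2.* (a) The upper end of $I_j$ is $-\mu_jy/\sqrt R<0$. Since $\nu_{(j)}\ge0$, we have $D(\nu)\ge D(0)=y$. Thus $\nu=0$ is optimal.

(b) The lower end of $I_j$ is $\mu_jy/\sqrt R>0$, so $D(0)=y$ and $\Delta(L)\le y-z$. Taking $a_j=R^{-1/2}$ in (4) gives
$$D(\nu)\ge(y-b|\nu|)_+. \tag{6}$$
Hence $\Delta(L)\ge y-\psi(b)$. By (2), $\Delta(L)=y-z$ when $b\le1/\kappa$.

For small $c$, we have $D(\nu^c)^2=\sum_j(\mu_jy/\sqrt R-c)^2/\mu_j$. The derivative of $G(c)+D(\nu^c)$ at zero is therefore $1/\kappa-b$. If $b>1/\kappa$, this is negative, and $\Delta(L)<y-z$.

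(c) With equal overlaps, $\nu^c$ attains equality in (6) for $c\le y/b$. Larger values of $c$ only increase $G$. This proves the formula. If $c_b\le y/b$, the minimum is attained at $c_b$. ∎

### A.4 Theorem 3

Both parts follow from one expansion. Put $\bar m=\sum_rm_r$ and $\gamma=\max_{r\ne t}m_{rt}/(m_rm_t)$. Consider any sequence of tables with
$$\min_{r\ne t}m_{rt}/\log k\to\infty,\qquad \gamma\bar m\to0. \tag{7}$$
Write $H^\eta=\sum_jH_j(\eta_j;m)$ and $H^\xi=\sum_jH_j(\xi_j;m)$, with estimates $\hat H^\eta$ and $\hat H^\xi$. Put $Z=(\hat R-R)/\sqrt R$. We claim that, on the event $\hat\varepsilon\le\varepsilon$,
$$\frac{H^\eta}{\hat L}=R+\sqrt R\,\{Z+\psi(b)+o_P(1)\},\qquad \frac{H^\xi}{\hat U}=R+\sqrt R\,\{Z-z+o_P(1)\}. \tag{8}$$

Let $V=\sum_jm_rm_t$. Since $H_j(\theta;m)\ge\min(1,\theta)m_rm_t$, we have $H^\eta\ge V/K$. Also $R\le\gamma V$. Lemma 3 gives $\operatorname{Var}\hat H^\eta\le C\bar mV$, so
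$$R\operatorname{Var}(\hat H^\eta/H^\eta)\le C\gamma\bar m\to0.$$
Thus $\hat H^\eta/H^\eta=1+o_P(R^{-1/2})$, and likewise for $\xi$.

The standard deviation of $\hat R$ is at most $\sum_j\sqrt{\mu_j}\le R/\sqrt{\min_j\mu_j}$. Hence $\hat R/R=1+o_P((\log k)^{-1/2})$.

The function $g(\sigma)=\sigma\psi(\omega/\sigma)=\max_c\{\omega c-\sigma G(c)\}$ has derivative $-x$, where $x=G(c_{\omega/\sigma})\ge-z$. If $x>0$, then $\omega/\sigma=\Phi(x)/\varphi(x)\ge e^{x^2/2}$. Since $\omega\le k^2$, it follows that $|g'(\sigma)|\le C\sqrt{\log k}$ for $\sigma\ge1$. Therefore
$$g(\sqrt{\hat R})=\sqrt R\,\{\psi(b)+o_P(1)\}.$$
By (2), the denominator of $\hat L$ is at most $\hat R+z\sqrt{\hat R}+\ell\omega=O_P(R)$. Combining these estimates proves (8).

*Proof of (a).* Take any sequence of problems with $m\in\Theta(M)$ and $\varepsilon\to0$. It suffices to show that both error probabilities have upper limit at most $\alpha$. We may assume that $P(\hat\varepsilon\le\varepsilon)$ is bounded away from zero.

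Markov's inequality, applied to the smallest mean overlap, then gives the first condition in (7). By Chernoff's bound, all the ratios $N_r/m_r$ and $N_{rt}/m_{rt}$ tend to one uniformly in probability. The second term of the diagnostic now gives $\gamma\bar m\to0$. So (8) holds.

On the event $\hat\varepsilon\le\varepsilon$, we have $\hat R\le NT^2\le(1+\varepsilon)\hat R$, and $T(s)\le1+\sqrt{\varepsilon\hat R}$ for every observed history. Let $\tau\to0$ sufficiently slowly. Outside an event of vanishing probability, $\hat\varepsilon\le\varepsilon$ then implies the event $E$ of Lemma 4 for $Q=\pm T/\sqrt R$ and $v=1$.

Summing (1) gives $H^\eta\le MR\le H^\xi$. By (8), $\hat L>M$ implies $Z\le-\psi(b)+o_P(1)$, and $\hat U<M$ implies $-Z\le-z+o_P(1)$. Apply Lemma 4 to $T/\sqrt R$, whose maximum is $b$, and to $-T/\sqrt R$, whose maximum is 0. Since $\psi(0)=z$, both bounds follow. ∎

*Proof of (b).* Assumptions 2 and 3 imply (7), so the first two terms of the diagnostic tend to zero in probability. By (5) with $a_j=1$, we have $m[T(T-1)]\le C\lambda R$, so the third term does too. Hence $P(\hat\varepsilon\le\varepsilon)\to1$. Lemma 2 with $a_j=R^{-1/2}$ gives $Z\Rightarrow\mathcal N(0,1)$.

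In the lower case, $H^\eta=L_0R$. By (8), the event $\hat L>L$ is $Z+\psi(b)+o_P(1)<y$. In the upper case, $H^\xi=U_0R$, and the event $\hat U<L$ is $Z-z+o_P(1)>-y$. The remainders do not depend on $y$. ∎

### A.5 Theorem 4

Part (a) generalizes the example of Section 2. Part (b) uses a Poisson version of the product bounds for bounded means (see Waudby-Smith and Ramdas 2024).

*Proof of (a).* Let $\nu$ be $u$ times the distribution of independent Bernoulli$(m_r/n)$ indicators. It puts no mass at zero. The table $m+\nu$ has sample sizes $m_r(1+u/n)$ and overlaps $m_rm_t(1/M+u/n^2)$. These correspond to pairwise independence at population size
$$f(u)=\frac{(n+u)^2}{n^2/M+u}.$$
If $f(u)\ge M_{\rm obs}+u$, we can reset the zero cell to obtain a table in $\Theta(f(u))$. The added counts are all zero with probability $e^{-u}$, so $P_m(f(u)\notin CI)\le\alpha e^u$.

If the condition holds at $u=c$, we are done. Otherwise, since it holds at $u=0$, continuity gives some $u<c$ with $f(u)=M_{\rm obs}+u$. Use that value of $u$. ∎

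*Proof of (b).* The final assertion follows from (a) by letting $c\uparrow\ell$, because $f(c)/M\to\rho/(\rho+c)$ and $(M_{\rm obs}+c)/M\to0$.

To construct the interval, put $\beta=\alpha/(2k)$. Let $[\underline m_r,\overline m_r]$ be exact equal-tailed Poisson intervals for the $m_r$, each with error $\beta/k$. Let $Y$ count the individuals seen at least twice, and let $\underline Y$ be the exact lower Poisson limit for $\mathbb EY$ with error $\beta$. Since all pairs are restricted, $\mathbb EY\le R$.

Put $Q=T/\omega\in[0,1]$. For every table,
$$\mathbb E\prod_{s\ne0}(1-Q(s))^{N(s)}=e^{-R/\omega}.$$
By Markov's inequality, except with probability $\alpha-2\beta$,
$$R/\omega\le J:=\log\frac1{\alpha-2\beta}-N\log(1-Q).$$
The restrictions imply $\sum_jm_rm_t\le MR\le\xi\sum_jm_rm_t$. The following interval is therefore honest:
$$\Big[\frac{\sum_j\underline m_r\underline m_t}{\omega J},\ \ \frac{\xi\sum_j\overline m_r\overline m_t}{\underline Y}\Big].$$

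Along the stated sequence, $n/k\to\infty$. Hence $\underline m_r/n$ and $\overline m_r/n$ tend to one uniformly in probability. By (5), $\mathbb EY\sim R\sim\rho\omega$, which is much larger than $\log(1/\beta)$. Hence $\underline Y/R\to_P1$.

Also $mQ\to\rho$, and (5) gives $mQ^2=O(R/\omega^2)\to0$. Therefore $NQ\to_P\rho$ and $NQ^2\to_P0$. Since $0\le-\log(1-q)-q\le q^2$ for $0\le q\le1/2$, we obtain $J\to_P\ell+\rho$. The two limits follow from $R=\omega n^2/M$. ∎
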